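# Clustering-based Meta Bayesian Optimization with the Optimal Price for Unknown Prototype Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Bayesian optimization (meta-BO) uses historical tasks to speed up the optimization of a new function. Nguyen et al. summarize these tasks by $C$ cluster prototypes and mix the prototypes into a prior. Their regret bound depends on heuristic mixing weights and contains a term that grows with time. We give an algorithm that competes with all weights at once, without knowing how similar any task is to the target. Let $\rho(n)$ be the information-gain rate of a learner that is given the best weights and $n$ queries. After $t$ queries, the algorithm returns a point with regret
$$\tilde O\Big(\sqrt{C/t}+\sup_{1\le s\le\sqrt C}\sqrt s\,\rho(s^3t/C)\Big),$$
and it also retains the rate of BO without transfer. This holds for every positive-definite kernel. For every Matérn kernel and every growth profile of the information gain, the resulting bound is optimal up to logarithms. When $\rho(n)=n^{-\alpha}$, the price of unknown weights is $C^{\max\{\alpha,\,1/4-\alpha/2\}}$, in place of the usual $\sqrt C$.

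**Keywords:** Bayesian optimization · Gaussian process · Meta learning · Clustering · Minimax regret

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function with the help of a Gaussian process (GP) surrogate. Related functions have often been evaluated before, and meta-BO turns those evaluations into a prior. The historical tasks may be numerous, may cover different parts of the domain, and may have little in common with the target.

Nguyen et al. [10] address this with *cm-BO*, which clusters the source posteriors and runs BO on a weighted combination of cluster prototypes. Their Theorem 2 bounds the instantaneous regret at round $\tau$ by a GP-UCB width plus a transfer term. The transfer term contains a product $\iota_\tau\alpha_\tau$. Here $\iota_\tau$ grows like $\sqrt\tau$, and $\alpha_\tau$ averages quantities of order $n_i(D_i+\sqrt{\log n_i})$, where $n_i$ and $D_i$ are the sample size and function gap of source $i$. This product increases with time and with source data, even when all gaps are zero. The theorem also does not compare the chosen weights with the best ones.

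We keep the prototypes and replace the rule for choosing queries. Our bound concerns the returned point, and it can be made to hold for every second query. We show that no algorithm can meet it at all queries.

**Contributions.** We prove: (1) a vanishing regret bound that competes with the best prototype weights, for every kernel and without knowledge of the gaps (Theorem 1 and Corollary 1); (2) the same oracle bound for Matérn kernels when only the mixture describes the target, and no single prototype does (Theorem 2); and (3) a matching lower bound, which determines the dependence on the number of clusters (Theorem 3).

## 2 Background and Related Work

**Notation.** As in [10], the search space $\mathcal V$ is finite. Functions are vectors in $\mathbb R^{\mathcal V}$, kernels are positive-definite matrices, and $e_x$ is the indicator of $x$. We write $\|h\|_\kappa^2=h^\top\kappa^{-1}h$. For a list $S$ of points, possibly with repetitions, $h_S$ is the vector of values of $h$ on $S$.

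A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. The regret of $x$ is $r(x)=\max f-f(x)$. Weights $w$ range over the probability simplex in $\mathbb R^C$. The symbol $\lesssim$ hides constants that depend only on $\sigma$, the norm bound $B$ below and, in Matérn statements, the kernel and dimension. The symbol $\tilde O$ also hides powers of $\log(Ct|\mathcal V|/\delta)$.

### 2.1 Background

**Source tasks and prototypes.** The base kernel satisfies $k(x,x)\le1$. Source $i$ consists of noisy values of a function $f_i$ at fixed inputs $x_{i1},\dots,x_{in_i}\in\mathcal V$, with the same noise law as the target. Its gap is $D_i=\max_j|f(x_{ij})-f_i(x_{ij})|$. Its posterior under $\mathcal{GP}(0,k)$ is $\mathcal{GP}(\mu^{(i)},k^{(i)})$, and
$$\|h\|_{k^{(i)}}^2=\|h\|_k^2+\sigma^{-2}\sum_jh(x_{ij})^2.\tag{1}$$
The sources are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_C$. The *geometric center* $(\mu_c,k_c)$ is the average of $(\mu^{(i)},k^{(i)})$ over $i\in\mathcal C_c$. The meta-prior of cm-BO is $\mathcal{GP}(\mu_w,\sum_cw_c^2k_c)$, where $\mu_w=\sum_cw_c\mu_c$. For $v\in[0,\infty)^C$ we write $k_v=\sum_cv_ck_c$.

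**Information gain.** Following [16], define
$$\gamma_n(\kappa)=\max_{|S|=n}\tfrac12\log\det(I+\sigma^{-2}\kappa_{SS}),\qquad \rho_\kappa(n)^2=\frac{\gamma_{\lceil n\rceil}(\kappa)}{\lceil n\rceil}.$$
The gain is nondecreasing in $n$, and is monotone and subadditive over positive semidefinite $\kappa$. By submodularity, $\rho_\kappa$ is nonincreasing. Also $\rho_\kappa(n/j)^2\le j\rho_\kappa(n)^2$ for integers $j\ge1$. If $\kappa$ has rank $j$ and diagonal at most $b$, then
$$2\gamma_n(\kappa)\le\min\{nb/\sigma^2,\ j\log(1+nb/\sigma^2)\}.\tag{2}$$
The Matérn-$\nu$ kernel on $[0,1]^d$ has $\gamma_n(k)=\tilde O(n^{d/(2\nu+d)})$; see [9, Table 1].

### 2.2 Related work

**Meta-BO and unknown priors.** With a known kernel, simple regret $\tilde O(\sqrt{\gamma_t/t})$ is attainable [17], and it is optimal for Matérn kernels [15]. Ma and Scarlett [9] prove the corresponding cumulative lower bound for general kernels.

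RM-GP-UCB [3] tolerates arbitrary gaps, but its bound $\tilde O(\gamma_t\sqrt t)$ shows no gain in rate from the sources. DeltaBO [8] does show a gain, assuming a known prior for the difference between source and target. Its model is the case $C=1$, $\beta_1=1$ of condition (3) below.

The closest work is by Ziomek et al. [18]. For a target drawn from one of $C$ priors, their bound gives average regret $\tilde O(\sqrt{C\max_c\gamma_t(k_c)/t})$; see also [14]. Applying it to all mixtures would require exponentially many priors. Our bound depends on the best mixture and has a smaller price in $C$. The works [3, 8, 14, 18] also control cumulative regret, which we do not study.

**Borrowed tools.** The height defined below is a scale-free variant of the eluder width [13]. The batches use the determinant argument behind barycentric and volumetric spanners [2, 6], and running several resolutions side by side follows [5]. We also use Gaussian data splitting [12], Alpert's multiwavelets [1], bump functions as in [15], and Nisan–Wigderson designs [11].

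## 3 Meta Bayesian Optimization without Prototype Weights

We call the prototypes *calibrated with factors* $\beta_c>0$ if each $k_c$ is nonrandom, each $f-\mu_c$ is a possibly degenerate Gaussian vector, and
$$\mathbb E\big[(f-\mu_c)(f-\mu_c)^\top\big]\preceq\beta_c^2k_c.\tag{3}$$
The target may be fixed or random. The query noise is independent of the target and the prototypes. The factors are unknown and may be arbitrarily large.

Clustering may depend on the source outputs $\mathbf y$. To allow this, draw $\mathbf z\sim\mathcal N(0,\sigma^2I)$, cluster using $\mathbf y+\mathbf z$, and compute the posterior means from $\mathbf y-\mathbf z$. The two copies are independent, and we condition on the first.

**Proposition 1.** *If $f$ is fixed and $\|f\|_k\le B$, the geometric centers satisfy (3) with*
$$\beta_c^2=B^2+2+\frac1{|\mathcal C_c|}\sum_{i\in\mathcal C_c}\frac{n_iD_i^2}{\sigma^2}.$$

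Put $\kappa_w=\sum_cw_c\beta_c^2k_c$. By Jensen's inequality, $\kappa_w$ bounds the second moment of $f-\mu_w$. So $\rho_{\kappa_w}(t)$ is the benchmark rate for a learner that is given $w$. Our guarantee is expressed through
$$\Psi_t(\kappa)=\sqrt{C/t}+\sup_{1\le s\le\sqrt C}\sqrt s\,\rho_\kappa(s^3t/C).$$

The algorithm measures uncertainty by the *height*
$$a_\kappa(x\mid S)=\max\{h(x)^2:\ \|h\|_\kappa\le1,\ \|h_S\|_2\le h(x)\}.$$
A second-order cone program computes the height, and it cannot increase as $S$ grows. Write $a_c=a_{k_c}$ and $a=(a_1,\dots,a_C)^\top$.

**Stage 1: Joint design.** This stage makes no queries. It extends a list $S$, initially empty, by batches. A batch has two steps.

1. For $c=1,\dots,C$, record $\bar a_c=\max_xa_c(x\mid S)$ and append a maximizer to $S$.
2. Set $G=\operatorname{diag}(\bar a_c^2)$, omitting coordinates with $\bar a_c=0$. While some $x$ has $a(x\mid S)^\top G^{-1}a(x\mid S)>1$, add $a(x\mid S)a(x\mid S)^\top$ to $G$ and append $x$ to $S$.

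**Stage 2: Prototype correction.** Query each entry $x_i$ of $S$ exactly $m$ times, obtaining averages $\bar y_i$. For each $c$ and $x$, choose $\theta$ with $\|\theta\|_2\le1$ to minimize $\psi^\top k_c\psi$, where $\psi=e_x-\sum_i\theta_ie_{x_i}$. Set
$$\hat f_c(x)=\mu_c(x)+\sum_i\theta_i\big(\bar y_i-\mu_c(x_i)\big).$$

**Stage 3: Validation.** For each $c$, order $\mathcal V$ by increasing $a_c(x\mid S)$. To *test* a prefix of this order, take a maximizer $z$ of $\hat f_c$ on the prefix and query it $m$ more times. If the average is $\bar y$, give $z$ the score $\bar y-\epsilon$. The test passes if $\bar y\ge\hat f_c(z)-2\epsilon$. Treat length $0$ as passing and length $|\mathcal V|+1$ as failing, and bisect until a passing length is followed by a failing one.

> **Algorithm 1.** Input: prototypes, $\sigma$, budget $t$, and $\delta\in(0,1)$.
>
> 1. Set $p=2\lceil\log_2(4Ct|\mathcal V|)\rceil$ and $\Lambda=3\sqrt{\log(2(C|\mathcal V|+t)/\delta)}$.
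> 2. For each $m\in\{1,2,4,\dots\}$ with $m\le t/(Cp^2)$:
>    - build a list $S_m$ from $\lfloor t/(Cp^2m)\rfloor$ batches of Stage 1;
>    - run Stages 2 and 3 on $S_m$ with $\epsilon=\Lambda\sigma/\sqrt m$.
> 3. Return the point $\hat x$ with the highest score, or any point if nothing was tested.

**Theorem 1 (Regret bound).** *Under (3), Algorithm 1 makes at most $t$ queries, and with probability at least $1-\delta$,*
$$r(\hat x)\le64p^2\big(\Lambda\sigma+\|f\|_\infty\big)\min_w\Psi_t(\kappa_w).$$
*At vertices $w$ of the simplex, the supremum in $\Psi_t$ may be restricted to $s=1$.*

**Corollary 1.** *In the setting of Proposition 1, run Algorithm 1 on the geometric centers and again on the single prototype $(0,k)$. Return the point with the highest score overall. This takes at most $2t$ queries, and with probability at least $1-2\delta$,*
$$r(\hat x)=\tilde O\left(\min\left\{\sqrt{\frac{1+\gamma_t(k)}t},\ \min_w\Psi_t(\kappa_w)\right\}\right).\tag{4}$$

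*Remark 1.* The minimum covers every meta-prior that cm-BO can form. Given $w$, put $b_w^2=\sum_{c:w_c>0}\beta_c^2$. Condition (3) and Cauchy–Schwarz calibrate that meta-prior with factor $b_w$. Taking $w'_c\propto w_c^2/\beta_c^2$ gives $\kappa_{w'}\preceq b_w^2\sum_cw_c^2k_c$, again by Cauchy–Schwarz. Theorem 1 also applies to Wasserstein barycenters, with their own factors $\beta_c$.

*Remark 2.* To bound instantaneous regret, use the odd rounds to run Corollary 1 with $t=1,2,4,\dots$ and confidence parameter $\delta/(4t)$. In the even rounds, query the latest output. With probability $1-\delta$, the bound (4) with $t=\tau$ then holds for the query $x_\tau$ at all even $\tau$. Some exploratory rounds must be exempted:

**Proposition 2.** *Fix $\delta<1/3$. No algorithm ensures on every instance, with probability $1-\delta$, that $r(x_\tau)$ obeys (4) with $t=\tau$ at all rounds $\tau$.*

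A mixture can be accurate even when each prototype is wrong, because their errors cancel. For Matérn kernels this case has the same price. Let $q$ be the least power of two exceeding $\nu+d/2$. A *dyadic grid* consists of the centers of the dyadic cells of side $2^{-L}$ in $[0,1]^d$, where $2^L\ge q$.

**Theorem 2 (Calibrated mixtures).** *Let $k$ be a Matérn kernel on a dyadic grid. Fix arbitrary source data and their geometric centers. Suppose that, for some unknown $w$ and unknown nonzero $v\ge0$, the vector $f-\mu_w$ is a possibly degenerate Gaussian with*
$$\mathbb E\big[(f-\mu_w)(f-\mu_w)^\top\big]\preceq k_v.$$
*Let $R\ge2$ be a known bound on $\sum_cv_c$ and on $\max_c\|\mu_c\|_\infty^2$. There is an algorithm with $t$ queries that, with probability at least $1-\delta$, achieves*
$$r(\hat x)=\tilde O\big((1+\|f\|_\infty)\,\Psi_t(k_v)\big),$$
*where the hidden factor also includes powers of $\log R$.*

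Taking $v_c=w_c^2$ covers a target drawn from the cm-BO meta-prior with unknown weights. Taking $v_c=b^2w_c^2$ covers every fixed target within distance $b$ of $\mu_w$ in the norm of that meta-prior.

**Theorem 3 (Lower bound).** *Fix a Matérn-$\nu$ kernel in dimension $d$, and $\sigma,B>0$. Let $2\le C\le t$. Let $g:(0,\infty)\to[1,\infty)$ be nondecreasing, with $g(n)/n$ nonincreasing. There are a dyadic grid with $|\mathcal V|\lesssim t^{d/(2\nu)}$, $C$ sources forming singleton clusters, and a family of targets with $\|f\|_k\le B$, such that:*

1. *With the factors of Proposition 1, every target has weights $w$ for which $\gamma_n(\kappa_w)\lesssim g(n)\log t$ for all $n\le t^2$.*
2. *For every algorithm with $t$ queries there is a target on which, with probability at least $1/2$,*
$$r(\hat x)\gtrsim\min\left\{t^{-\nu/(2\nu+d)},\ \sup_{1\le s\le\sqrt C}\sqrt{s\,\frac{g(s^3t/C)}{s^3t/C}}\right\}.\tag{5}$$

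*Remark 3.* On every instance with property 1, the upper bound (4) is at most (5) times logarithmic factors. Thus (5) is the minimax rate for that class, up to logarithms. The same lower bound holds under the hypothesis of Theorem 2.

## 4 Worked Rates

**One accurate cluster.** The vertex case of Theorem 1 and (2) give
$$r(\hat x)=\tilde O\Big(\sqrt{C/t}+\min_c\beta_c\max_x\sqrt{k_c(x,x)}\Big).$$
The gaps enter through $\sqrt{n_i}D_i$ times a posterior standard deviation, compared with $n_iD_i$ in [10]. For a cluster with zero gaps, more source data can only improve the bound.

**Polynomial information gain.** Suppose that some $w$ has $\gamma_n(\kappa_w)\le1+A^2n^{1-2\alpha}$ up to logarithms, with $0\le\alpha\le1/2$. The supremum in $\Psi_t$ is governed by $s=1$ when $\alpha\ge1/6$, and by $s=\sqrt C$ otherwise. Hence
$$r(\hat x)=\tilde O\Big(\sqrt{C/t}+C^{\max\{\alpha,\,1/4-\alpha/2\}}At^{-\alpha}\Big).$$
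Theorem 3 with $g(n)=1+A^2n^{1-2\alpha}$ shows that this is tight whenever it lies below the Matérn rate without transfer.

At the Matérn exponent $\alpha=\nu/(2\nu+d)$, the price is $C^{\max\{\nu,d/4\}/(2\nu+d)}$. It changes form at $d=4\nu$ and is always below $\sqrt C$. The table evaluates it at $\nu=3/2$ and the four dimensions used in [10].

| Dimension $d$ | 3 | 6 | 8 | 10 |
|---|---|---|---|---|
| Optimal price | $C^{1/4}$ | $C^{1/6}$ | $C^{2/11}$ | $C^{5/26}$ |

## 5 Conclusions

We determined, up to logarithms, the cost of competing with the best weights in clustering-based meta-BO. The algorithm needs no similarity information and keeps the guarantee of BO without transfer. The results assume a finite search space, Gaussian noise and, in Proposition 1, fixed source inputs. Optimality is in the worst case over instances with a given information-gain profile. The sharp logarithmic factors, and the price in Theorem 2 for other kernels, remain open.

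## References

1. Alpert, B.: A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. 24 (1993)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74 (2008)
3. Dai, Z., Chen, Y., Yu, H., Low, B.K.H., Jaillet, P.: On provably robust meta-Bayesian optimization. UAI (2022)
4. Dupont, T., Scott, R.: Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34 (1980)
5. Grill, J.-B., Valko, M., Munos, R.: Black-box optimization of noisy functions with unknown smoothness. NeurIPS (2015)
6. Hazan, E., Karnin, Z.: Volumetric spanners: an efficient exploration basis for learning. JMLR 17 (2016)
7. Kanagawa, M., Hennig, P., Sejdinovic, D., Sriperumbudur, B.K.: Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582 (2018)
8. Lin, H., Zhao, B., Kolar, M., Liu, C.: Provable accelerated Bayesian optimization with knowledge transfer. AISTATS (2026)
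9. Ma, C., Scarlett, J.: A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082 (2026)
10. Nguyen, K., Huynh, V., Tran, B., Pham, T., Huynh, T., Nguyen, T.: Clustering-based meta Bayesian optimization with theoretical guarantee. arXiv:2503.06093 (2025)
11. Nisan, N., Wigderson, A.: Hardness vs randomness. J. Comput. Syst. Sci. 49 (1994)
12. Rasines, D.G., Young, G.A.: Splitting strategies for post-selection inference. Biometrika 110 (2023)
13. Russo, D., Van Roy, B.: Eluder dimension and the sample complexity of optimistic exploration. NeurIPS (2013)
14. Sandberg, J., Haghir Chehreghani, M.: Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226 (2025)
15. Scarlett, J., Bogunovic, I., Cevher, V.: Lower bounds on regret for noisy Gaussian process bandit optimization. COLT (2017)
16. Srinivas, N., Krause, A., Kakade, S., Seeger, M.: Gaussian process optimization in the bandit setting: no regret and experimental design. ICML (2010)
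17. Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., Shiu, D.: Optimal order simple regret for Gaussian process bandits. NeurIPS (2021)
18. Ziomek, J., Adachi, M., Osborne, M.A.: Time-varying Gaussian process bandits with unknown prior. AISTATS (2025)

## A Appendix 1: Guarantees for Arbitrary Kernels

### A.1 Calibration of Geometric Centers

*Proof of Proposition 1.* Fix a source $i$ with input list $X$. Its outputs after splitting are $f_X+b+\varepsilon$, where $\|b\|_2^2\le n_iD_i^2$ and $\varepsilon\sim\mathcal N(0,2\sigma^2I)$. For $\psi\in\mathbb R^{\mathcal V}$, put $h=k^{(i)}\psi$. The posterior formulas give
$$\psi^\top(f-\mu^{(i)})=h^\top k^{-1}f-\sigma^{-2}h_X^\top(b+\varepsilon),\qquad \psi^\top k^{(i)}\psi=\|h\|_k^2+\sigma^{-2}\|h_X\|_2^2.$$
By Cauchy–Schwarz, the squared mean of the first expression is at most $(B^2+n_iD_i^2/\sigma^2)\,\psi^\top k^{(i)}\psi$. Its variance is at most $2\psi^\top k^{(i)}\psi$. Averaging over $i\in\mathcal C_c$, with Minkowski's inequality followed by Cauchy–Schwarz, gives $\mathbb E(\psi^\top(f-\mu_c))^2\le\beta_c^2\,\psi^\top k_c\psi$. ∎

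### A.2 One Design for All Weights

**Lemma 1.** *Heights have the following properties.*

1. *The minimum in Stage 2 is at most $a_c(x\mid S)$.*
2. *For kernels $\kappa_j$ and nonzero $v\ge0$, we have $a_{\sum_jv_j\kappa_j}\ge\sum_jv_ja_{\kappa_j}$.*
3. *Let $M\ge1$ be an integer. If $j$ entries of a list have $\kappa$-height at least $\sigma^2/M$ given their predecessors, then $\gamma_{jM}(\kappa)\ge j/5$.*

*Proof.* (1) By the minimax theorem, the square root of the minimum is
$$\min_{\|\theta\|_2\le1}\ \max_{\|h\|_{k_c}\le1}\big(h(x)-\theta^\top h_S\big)=\max_{\|h\|_{k_c}\le1}\big(h(x)-\|h_S\|_2\big).$$
Any $h$ with a positive value on the right is feasible for the height. So the maximum is at most $\sqrt{a_c(x\mid S)}$.

(2) Let $h_j$ attain $a_{\kappa_j}(x\mid S)$. Put $h=\sum_jv_jh_j(x)h_j$ and $A=\sum_jv_jh_j(x)^2$. Then $h(x)=A$ and $\|h_S\|_2\le A$. The squared norm for a sum of kernels is at most the sum of the squared norms in any decomposition. Hence $\|h\|^2_{\sum_jv_j\kappa_j}\le A$. If $A>0$, the function $h/\sqrt A$ proves the claim, and the case $A=0$ is trivial.

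(3) Delete the other entries, which can only increase the heights. Repeat each remaining entry $M$ times. This is equivalent to observing it once with noise variance $\eta=\sigma^2/M$. The posterior variance at an entry $x$ with predecessors $S$ is
$$\sup_{h\ne0}\frac{h(x)^2}{\|h\|_\kappa^2+\|h_S\|_2^2/\eta}\ge\frac\eta2,$$
as the function attaining the height shows. By the chain rule, each entry contributes at least $\frac12\log\frac32>\frac15$ to the information gain. ∎

**Lemma 2.** *A batch has at most $Cp$ entries. Let $a^{i}$ be the height vector of entry $i$ just before it is appended, and let $S$ be the list at any time after the batch ends. Then for all $x$ and all $v\ge0$,*
$$\big(v^\top a(x\mid S)\big)^2\le\sum_{i\in\text{batch}}(v^\top a^{i})^2.$$

*Proof.* Each addition in step 2 more than doubles $\det G$. The $c$-th coordinate of every added vector is at most $\bar a_c$. By Hadamard's inequality, $n\ge1$ additions therefore force $2^n<(1+n)^C$. This fails at $n=C(p-1)$, because $2^p\ge4Cp$.

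When the batch ends, Cauchy–Schwarz gives $(v^\top a(x\mid S))^2\le v^\top Gv$. The initial diagonal of $G$ contributes $\sum_c(v_c\bar a_c)^2$, which is at most the sum of $(v^\top a^i)^2$ over step 1. The rest of $v^\top Gv$ is the sum over step 2. Later entries can only reduce the heights. ∎

**Lemma 3.** *Let $v\ge0$ be nonzero and put $\Theta=128p^4\Psi_t(k_v)^2$. Every $m\in\{1,2,4,\dots\}$ with $m\Theta\le1$ is used by Algorithm 1 and satisfies*
$$\max_xv^\top a(x\mid S_m)\le\sigma^2/m.$$
*If $v$ has only one nonzero entry, the supremum in $\Psi_t$ may be restricted to $s=1$.*

*Proof.* Since $\Psi_t^2\ge C/t$, the value $m$ is used. Its number of batches is $J\ge t/(2Cp^2m)$.

Suppose the conclusion fails. For each entry of $S_m$, put $z_i=\min\{1,\ m\,v^\top a^i/\sigma^2\}$. By Lemma 2, every batch contributes at least $1$ to $\sum_iz_i^2$, so this sum is at least $J$.

Let $\bar s$ be the least power of two that is at least $\sqrt{2Cp}$. Then $\bar s\le3\sqrt{Cp}$. There are at most $JCp$ entries, so those with $z_i<1/\bar s$ contribute at most $J/2$. Every other entry has $1/s\le z_i<2/s$ for some $s\in\{1,2,4,\dots,\bar s\}$, and there are at most $p$ such scales. With $j_s=\#\{i:z_i\ge1/s\}$, it follows that $\sum_s4j_s/s^2\ge J/2$. Hence some scale satisfies
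$$j_s\ge\frac{Js^2}{8p}.$$

By Lemma 1(2), these $j_s$ entries have $k_v$-height at least $\sigma^2/(sm)$. Lemma 1(3) gives
$$\rho_{k_v}(n)^2\ge\frac1{5sm}\qquad\text{at}\qquad n=j_ssm\ge\frac{s^3t}{16p^3C}.$$
Consequently
$$\frac1m\le80p^3\,s\,\rho_{k_v}(s^3t/C)^2\le240p^{7/2}\,\Psi_t(k_v)^2<\Theta.$$
When $s>\sqrt C$, the middle step uses $s\le3\sqrt{Cp}$ and the monotonicity of $\rho$. The last step uses $p\ge4$. This contradicts $m\Theta\le1$.

If only $v_c$ is nonzero, the $c$-th entry of every batch has $z_i=1$. Then $j_1\ge J$, and the argument applies with $s=1$. ∎

### A.3 Regret Bounds

*Proof of Theorem 1.* For each $m$, Stage 2 uses at most $t/p$ queries, by Lemma 2. Each bisection makes at most $p$ tests, so Stage 3 uses at most $Cpm\le t/p$ queries. There are at most $p/2$ values of $m$, so the total is at most $t$.

Fix a minimizing $w$, put $v_c=w_c\beta_c^2$, and take $\Theta$ from Lemma 3. If $\Theta>1$, every point has regret at most $2\|f\|_\infty\sqrt\Theta$, which suffices. Otherwise let $m$ be the largest power of two with $m\Theta\le1$. Write $\eta=\sigma^2/m$ and $\epsilon=\Lambda\sqrt\eta$.

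The list $S_m$ and the vectors $\theta$ are nonrandom. Thus
$$f(x)-\hat f_c(x)=\psi^\top(f-\mu_c)-\sum_i\theta_i\big(\bar y_i-f(x_i)\big)$$
is Gaussian. By (3) and Lemma 1(1), its second moment is at most $\beta_c^2a_c(x\mid S_m)+\eta$.

A Gaussian variable with second moment at most $2\eta$ exceeds $\sqrt{2\eta(1+z^2)}$ in absolute value with probability at most $2e^{-z^2/2}$. Take $z^2=2\log(2(C|\mathcal V|+t)/\delta)$, so that $2(1+z^2)\le\Lambda^2$. Each of the at most $t$ tests uses fresh noise. A union bound shows that, with probability at least $1-\delta$, both of the following hold:

- For every $c$, we have $|f-\hat f_c|\le\epsilon$ on $P_c=\{x:\beta_c^2a_c(x\mid S_m)\le\eta\}$.
- Every test average, at every resolution, is within that resolution's tolerance of the true value. In particular, no score exceeds the value of its point.

Work on this event, and let $x^*$ maximize $f$. Lemma 3 gives $\sum_cw_c\beta_c^2a_c(x^*\mid S_m)\le\eta$, so $x^*\in P_c$ for some $c$.

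The set $P_c$ is a prefix of the order used for $c$. Every tested prefix inside $P_c$ passes, since $\bar y\ge f(z)-\epsilon\ge\hat f_c(z)-2\epsilon$. The bisection therefore ends at a passing prefix that contains $P_c$. Its maximizer $z$ has score
$$\bar y-\epsilon\ge\hat f_c(z)-3\epsilon\ge\hat f_c(x^*)-3\epsilon\ge f(x^*)-4\epsilon.$$
Since $1/m<2\Theta$, we obtain $r(\hat x)\le4\Lambda\sigma\sqrt{2\Theta}=64p^2\Lambda\sigma\,\Psi_t(\kappa_w)$. The statement about vertices follows from the last part of Lemma 3. ∎

*Proof of Corollary 1.* We have $\|f\|_\infty\le B$ and $ff^\top\preceq B^2k$. So $(0,k)$ is calibrated with factor $B$, and $\gamma_t(B^2k)\le\lceil B^2\rceil\gamma_t(k)$. With probability at least $1-2\delta$, the arguments above apply to both runs, and no score exceeds the value of its point. The point with the highest score then obeys both bounds. ∎

*Proof of Proposition 2.* Take $k=I$ on $N$ points, $B=2$, and one source $f_1=e_1/2$ observed $N$ times at every point.

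For the target $f=f_1$, the bound (4) is $\tilde O(\tau^{-1/2}+N^{-1/2})$. For large $N$, this is below $1/2$ whenever $\tau_0<\tau\le N^2$, where $\tau_0$ is polylogarithmic in $N$. With probability at least $1-\delta$, all these rounds must query point $1$. So some $j\ne1$ is unqueried in the first $N^2$ rounds with probability at least $1-\delta-\tau_0/(N-1)>1/2$.

That event has the same probability under the target $f_1+e_j$, and on it $r(x_{N^2})\ge1/2$. But $\gamma_{N^2}(k)=\tilde O(N)$, so (4) requires regret $\tilde O(N^{-1/2})$ at that round. This is a contradiction for large $N$. ∎

## B Appendix 2: Matérn Kernels

### B.1 Local Estimates

We use two standard facts. First, the RKHS of the Matérn-$\nu$ kernel on $\mathbb R^d$ is $H^{\nu+d/2}$, with an equivalent norm [7]. Second, the Bramble–Hilbert lemma holds for integer and fractional orders [4]. It says that on a fixed cube, the $H^{\nu+d/2}$ distance from a function to the polynomials of degree less than $\nu+d/2$ is at most a constant times its top-order seminorm. Denote these polynomials by $\mathcal P$.

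Extend each $\phi\in\mathbb R^{\mathcal V}$ to $\mathbb R^d$ with minimal RKHS norm, which equals $\|\phi\|_k$. In this appendix, a *cube* is a dyadic subcube of $[0,1]^d$ with at least $q$ grid points per side. For a cube $Q$ of side $\ell$, we use the following notation.

- $3Q$ is its concentric triple.
- $[\phi]_Q$ is the root mean square of $\phi$ on $Q\cap\mathcal V$.
- $|\phi|_Q$ is the top-order Sobolev–Slobodeckij seminorm on $3Q$.
- $\chi_Q$ is a rescaled copy of a fixed smooth cutoff with values in $[0,1]$. It equals $1$ on $Q$ and is supported inside $3Q$.

**Lemma 4.** *For every cube $Q$ of side $\ell$:*

1. *$\sup_{3Q}|\pi|\lesssim[\pi]_Q$ for all $\pi\in\mathcal P$;*
2. *$\min_{\pi\in\mathcal P}[\phi-\pi]_Q\lesssim\ell^\nu|\phi|_Q$;*
3. *$\ell^{-\nu}\sup_{3Q}|\phi|+\|\chi_Q\phi\|_k\lesssim|\phi|_Q+\ell^{-\nu}[\phi]_Q$.*

*Moreover, $\sum_Q|\phi|_Q^2\lesssim\|\phi\|_k^2$, where the sum is over the cubes of any one side length.*

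*Proof.* Rescale to $\ell=1$, which multiplies the seminorm by $\ell^\nu$. The grid points of $Q$ split into translates of a $q\times\dots\times q$ lattice of spacing $1/q$. Tensor Lagrange interpolation on each translate proves (1).

Bramble–Hilbert gives $\pi\in\mathcal P$ with $\|\phi-\pi\|_{H^{\nu+d/2}(3Q)}\lesssim|\phi|_Q$. The Sobolev embedding into bounded continuous functions proves (2).

Applying (1) to this $\pi$ shows that $\|\phi\|_{H^{\nu+d/2}(3Q)}\lesssim|\phi|_Q+[\phi]_Q$. Both the embedding and multiplication by $\chi_Q$ are bounded maps. Scaling back to $\ell\le1$ multiplies the Sobolev norm on $\mathbb R^d$ by at most $\ell^{-\nu}$, which proves (3).

The last claim holds because the cubes $3Q$ have bounded overlap. ∎

### B.2 Reducing a Mixture to One Prototype

*Proof of Theorem 2.* From each list $S_m$ we build a new prototype. We show that one of them is calibrated and has small information gain, and then apply Theorem 1.

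*Construction.* Let $\Pi_l$ be the orthogonal projection of $\mathbb R^{\mathcal V}$ onto the functions that lie in $\mathcal P$ on each cube of side $2^{-l}$. After the last level of cubes, set $\Pi_l=I$. There are at most $p$ levels.

For a cube $Q$ of side $2^{-l}<1$, let $W_Q$ be the block of $\Pi_{l+1}-\Pi_l$ on $Q$. For the unit cube, let $W_Q=\Pi_1$. These are mutually orthogonal projections of bounded rank, and they sum to $I$. By Lemma 4(1), the matrix $k_Q=|Q\cap\mathcal V|\,W_Q$ has bounded diagonal. Except for the unit cube, $W_Q$ annihilates $\mathcal P$, so
$$[W_Q\phi]_Q\le\min_{\pi\in\mathcal P}[\phi-\pi]_Q.\tag{6}$$

Compute the lists $S_m$ of Algorithm 1, which needs no queries. Given $m$, put $\eta=\sigma^2/m$. Call $Q$ *near* if $3Q$ meets $S_m$, and *far* otherwise. The unit cube is near. Define
$$k_m^\circ=R\sum_{Q\text{ near}}k_Q+\eta\sum_{Q\text{ far}}k_Q,\qquad k_m^\dagger=k_m^\circ+\sum_c\mu_c\mu_c^\top.$$
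The algorithm is Algorithm 1 applied to the at most $p$ prototypes $(0,k_m^\dagger)$. If there are none, it returns any point.

Take $\Theta$ from Lemma 3. If $\Theta>1$, the claim is trivial as before. Otherwise fix the largest power of two $m$ with $m\Theta\le1$. We claim that for all $\phi$,
$$\|\phi\|_{k_m^\circ}^2=\sum_{Q\text{ near}}\frac{[W_Q\phi]_Q^2}R+\sum_{Q\text{ far}}\frac{[W_Q\phi]_Q^2}\eta\ \lesssim\ p\,\|\phi\|_{k_v}^2.\tag{7}$$

*Near cubes.* By (6) and Lemma 4, the sum of $[W_Q\phi]_Q^2$ over one level is $\lesssim\|\phi\|_k^2$. For the unit cube this follows from $\|\phi\|_\infty\le\|\phi\|_k$. Since $k_v\preceq Rk$, we have $\|\phi\|_k^2\le R\|\phi\|_{k_v}^2$. This bounds the first sum in (7).

*Far cubes, one source.* For a source $i$, put
$$E_Q^i(\phi)=|\phi|_Q^2+\sigma^{-2}\sum_{j:\,x_{ij}\in3Q}\phi(x_{ij})^2.$$
By (1), the sum of $E_Q^i(\phi)$ over one level is $\lesssim\|\phi\|_{k^{(i)}}^2$.

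Let $A_Q^i$ be the average of $a_{k^{(i)}}(x\mid S_m)$ over $x\in Q\cap\mathcal V$. If $Q$ is far, then $\chi_Q\phi$ vanishes on $S_m$. The definition of height and Lemma 4(3) give, for a constant $c_1$,
$$[\phi]_Q^2\le A_Q^i\,\|\chi_Q\phi\|_{k^{(i)}}^2\le c_1A_Q^i\big(E_Q^i(\phi)+\ell^{-2\nu}[\phi]_Q^2\big).$$
If $c_1A_Q^i\le\ell^{2\nu}/2$, absorbing the last term gives $[\phi]_Q^2\le2c_1A_Q^iE_Q^i(\phi)$. Otherwise $\ell^{2\nu}<2c_1A_Q^i$, and we use Lemma 4(2). In both cases (6) yields
$$[W_Q\phi]_Q^2\lesssim A_Q^i\,E_Q^i(\phi).\tag{8}$$

*Far cubes, all sources.* Write $k_v=\sum_iv_i'k^{(i)}$, where $v_i'=v_c/|\mathcal C_c|$ for $i\in\mathcal C_c$. Put $\phi_i=k^{(i)}k_v^{-1}\phi$. Then $\phi=\sum_iv_i'\phi_i$ and $\sum_iv_i'\|\phi_i\|_{k^{(i)}}^2=\|\phi\|_{k_v}^2$. By (8) and Cauchy–Schwarz,
$$[W_Q\phi]_Q^2\lesssim\Big(\sum_iv_i'A_Q^i\Big)\Big(\sum_iv_i'E_Q^i(\phi_i)\Big).$$
Lemma 1(2), applied within each cluster, bounds the first factor by $\max_xv^\top a(x\mid S_m)$. This is at most $\eta$ by Lemma 3. Summing over cubes and levels proves (7).

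*Conclusion.* Inequality (7) says that $k_v$ is dominated by a constant times $p\,k_m^\circ$. Also $\mu_w\mu_w^\top\preceq\sum_c\mu_c\mu_c^\top$. Hence, for a constant $c_2$,
$$\mathbb E[ff^\top]\preceq2k_v+2\mu_w\mu_w^\top\preceq c_2p\,k_m^\dagger.$$
There are $\lesssim p|S_m|\le pt/m$ near cubes. So the near cubes and the means contribute to $k_m^\dagger$ a matrix of rank $\lesssim pt/m+C$ and diagonal $\lesssim(p+C)R$. The far cubes contribute a matrix with diagonal $\lesssim p\eta$. By (2) and subadditivity,
$$\gamma_t(c_2p\,k_m^\dagger)/t=\tilde O(1/m+C/t)=\tilde O\big(\Psi_t(k_v)^2\big).$$
The other new prototypes satisfy (3) with some finite factors. Apply Theorem 1 at the vertex corresponding to $m$. Since there are at most $p$ prototypes, this costs at most a further factor $\sqrt p$. ∎

### B.3 The Lower Bound

*Proof of Theorem 3.* The assumptions make $g$ continuous, so some $s$ attains the supremum in (5). Put $n_s=s^3t/C$, and let $u$ be the square of the minimum in (5). Then
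$$1\le tu\le u^{-d/(2\nu)},\qquad u\le s\,g(n_s)/n_s.$$
Let $N=\lceil8tu\rceil$, so that $8\le N\le9tu$.

*The grid.* Take as mesh the largest power of $1/2$ not exceeding $u^{1/(2\nu)}/(18q)$. Then $|\mathcal V|\lesssim t^{d/(2\nu)}$, and there are at least $N$ cubes with $2q$ grid points per side. Choose $N$ of them, indexed by $0\le j<N$. In the $j$-th, mark one grid point $z_j$ and choose a child $Q_j$ that does not contain it. Then $z_j\in3Q_j$, and no $Q_j$ contains a marked point.

*A set system.* Let $s'=\max\{1,\lfloor s/2\rfloor\}$, so that $s/4\le s'\le s$. By Bertrand's postulate there is a prime $P$ with $C/(2s')<P\le C/s'$. It satisfies $P\ge s'$. Identify $\{0,\dots,s'-1\}\times\mathbb F_P$ with a subset of the clusters.

Let $\pi_j\in\mathbb F_P[X]$ have the base-$P$ digits of $j$ as coefficients, with the last digit as constant term. Let $T_j$ be its graph over $\{0,\dots,s'-1\}$. Then $|T_j|=s'$, and $|T_j\cap T_{j'}|\le\log_2N$ for $j\ne j'$. Polynomials that differ only in the constant term have disjoint graphs, so each cluster lies in at most $\lceil N/P\rceil$ sets. Therefore the number of other sets meeting $T_j$ is at most
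$$s'N/P\le2s^2N/C\le18\,g(n_s).$$

*Sources and targets.* Every source function is zero. Source $c$ observes each grid point outside $Z_c=\{z_j:c\in T_j\}$ exactly $t^2$ times.

The targets are $f^{(j)}=\Delta e_{z_j}$, with $\Delta=c_3\sqrt u$. The vector $e_{z_j}$ is the restriction of a smooth bump whose width is the mesh, so $\|e_{z_j}\|_k\lesssim u^{-1/2}$. Choose the constant $c_3\le\sigma$ small enough that $\|f^{(j)}\|_k\le B$. For target $j$, every $c\in T_j$ has gap zero and hence $\beta_c^2=B^2+2$.

*Property 1.* Lemma 4(3) gives $\phi(z_j)^2\lesssim u|\phi|_{Q_j}^2+[\phi]_{Q_j}^2$. Sum this over $z_j\in Z_c$, and use (1) and $u^{-1}\le t^2$, to get
$$u^{-1}\sum_{x\in Z_c}\phi(x)^2+t^2\sum_{x\notin Z_c}\phi(x)^2\lesssim\|\phi\|_{k_c}^2.$$
So $k_c$ is dominated by a constant times $u\sum_{x\in Z_c}e_xe_x^\top+t^{-2}I$. For $w$ uniform on $T_j$, it follows that $\kappa_w$ is dominated by a constant times
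$$u\,e_{z_j}e_{z_j}^\top+\frac{u\log_2N}{s'}\sum_{j'\ne j:\ T_{j'}\cap T_j\ne\emptyset}e_{z_{j'}}e_{z_{j'}}^\top+t^{-2}I.$$
Let $n\le t^2$. By (2), the first and last matrices have information gain $\lesssim\log t$. The middle matrix has rank at most $18g(n_s)$ and diagonal $\lesssim\min\{1,g(n_s)/n_s\}\log t$. Its gain is therefore
$$\lesssim\min\{n\,g(n_s)/n_s,\ g(n_s)\}\log t\le g(n)\log t,$$
by the two monotonicity assumptions on $g$. Subadditivity proves property 1.

*Property 2.* Let $\mathbb P_\circ$ be the law of the whole experiment under the zero target, and $\mathbb P_j$ its law under $f^{(j)}$. The source data have the same distribution under all of them. Let $M_j$ count the queries at $z_j$. By averaging, some $j$ satisfies
$$\mathbb E_\circ[M_j]/t+\mathbb P_\circ(\hat x=z_j)\le2/N.$$
For this $j$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)=\frac{\mathbb E_\circ[M_j]\,\Delta^2}{2\sigma^2}\le\frac{tu}N\le\frac18.$$
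By Pinsker's inequality, $\mathbb P_j(\hat x=z_j)\le2/N+1/4\le1/2$. Every other output has regret $\Delta$, which proves (5).

Finally, suppose the source outputs are fixed at zero. Then $\mu_c=0$, and $\|f^{(j)}\|_{k_c}\le B$ for every $c\in T_j$. Hence $f^{(j)}f^{(j)\top}\preceq\kappa_w$, so the hypothesis of Theorem 2 holds with $k_v=\kappa_w$. The argument above is unchanged, which proves the last claim of Remark 3. ∎
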